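# The Implicit Bias of Two-Layer ReLU Networks Is Provably Intractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Describing which interpolator is selected by gradient flow is a central goal of deep learning theory. Vardi and Shamir (2021) showed that, with ReLU activation and the square loss, no regularizer of the parameters alone gives such a description. They left open whether a regularizer with a simple dependence on the data does. We answer negatively for two-layer networks with vanishing initialization, without any complexity assumption. We build datasets on which gradient flow from a random initialization reaches zero loss and selects one of two explicit predictors, while deciding which one is EXPTIME-hard. No polynomial-time regularizer can therefore describe the implicit bias, even roughly. Any algebraic formula for such a regularizer also needs exponentially many operations in the number of samples. Our proof shows that, during the early alignment phase, a neuron can perform an exponentially long sequence of exact operations on its own coordinates.

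## 1 Introduction

An overparametrized network fits its training set in many ways, and its test predictions depend on which fit the optimizer returns. This *implicit bias* is usually described by a regularizer that the trained model minimizes among interpolators. For the square loss, such descriptions are known for linear regression and diagonal linear networks (Woodworth et al., 2020).

For two-layer ReLU networks with small initialization, existing descriptions require structured data. Boursier et al. (2022) obtain a minimal norm interpolator for orthogonal inputs, and Chistikov et al. (2023) treat inputs correlated with a teacher neuron. For orthogonal inputs and mild overparametrization, Town et al. (2026) give an algorithm that computes the limit without training the network.

For general data, Vardi and Shamir (2021) proved that no nontrivial function of the parameters describes the implicit bias, already for one ReLU neuron. They proposed to look instead for a regularizer that is "data-dependent in some simple way". As they observe, simplicity is the whole question, since one could always define the regularizer by running gradient flow.

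Hardness of empirical risk minimization does not settle this question, which concerns datasets on which training succeeds. The closest result is due to Chatziafratis et al. (2019), who show that online gradient descent simulates polynomial-space computations when the samples are cycled in an adversarial order. Their theorem concerns individual iterates and not the selected minimizer. It also implies intractability only if P ≠ PSPACE.

**Contributions.** We first show that predicting the outcome of the early alignment phase is EXPTIME-hard. We then follow the dynamics until convergence and show that this outcome determines the final interpolator. The following statement summarizes Theorems 3 and 4.

**Theorem 1 (Informal).** *Consider a two-layer ReLU network trained by gradient flow from a vanishing random initialization. Given a dataset and two very different interpolators, one of which is selected with high probability, it is EXPTIME-hard to decide which. No regularizer that prefers the selected one can be evaluated in polynomial time, or with a subexponential number of algebraic operations.*

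Both lower bounds on regularizers are unconditional.

## 2 Preliminaries

### 2.1 Notations

We write $\sigma(z)=\max(z,0)$ and $\operatorname{sign}(0)=0$. The set $\operatorname{Sign}(z)$ is $\{\operatorname{sign}z\}$ for $z\ne0$ and $[-1,1]$ for $z=0$. We let $\hat D=D/\|D\|$ for a nonzero vector, and $\|h\|=\sup_{\|x\|\le1}|h(x)|$ for a function. Rationals are encoded in binary. EXPTIME is the class of languages decidable in time $2^{\mathrm{poly}(k)}$ on words of length $k$.

### 2.2 Setting

For a dataset $\mathcal D=(x_i,y_i)_{i\le n}$ in $\mathbb R^d\times\mathbb R$ and parameters $\theta=(a_j,w_j)_{j\le m}$, let

$$h_\theta(x)=\sum_{j=1}^m a_j\sigma(\langle w_j,x\rangle),\qquad L(\theta)=\frac1{2n}\sum_{i=1}^n(h_\theta(x_i)-y_i)^2 .$$

Gradient flow means any absolutely continuous solution of

$$\dot\theta\in-\partial L(\theta),\qquad\theta(0)=\lambda\tilde\theta,\tag{1}$$

where $\partial$ is the Clarke subdifferential and $\lambda>0$ is the initialization scale. We assume $|\tilde a_j|\ge\|\tilde w_j\|>0$, which includes the usual balanced initialization. For a *random initialization*, the neurons are i.i.d., and the direction of $\tilde w_j$ and the sign of $\tilde a_j$ are uniform and independent.

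Like Vardi and Shamir (2021), we send $t$ to infinity and then $\lambda$ to zero.

**Definition 1.** Gradient flow *selects* a function $h$ if, for all small $\lambda$, every solution of (1) converges to some $\theta_\infty$ with zero loss, and $\|h_{\theta_\infty}-h\|\to0$ as $\lambda\to0$, uniformly over solutions. It selects the parameters $\theta^\star$ if in addition $\theta_\infty\to\theta^\star$.

### 2.3 Early alignment dynamics

While the weights are small, the predictions are negligible and the neurons rotate independently of each other (Maennel et al., 2018; Boursier and Flammarion, 2025a). Our datasets consist of pairs $(\pm x,y)$ with $y>0$. Up to a change of time, a neuron with $a_j>0$ then follows the *alignment flow*

$$w'\in\sum_{p\in\mathcal P}\operatorname{Sign}(\langle w,p\rangle)\,p,\tag{2}$$

where $\mathcal P$ is the family of vectors $yx$. The *activation cone* of a vector orthogonal to no $p$ is the set of vectors giving the same signs to all $p\in\mathcal P$. It is open and convex, and the velocity in (2) is constant on it.

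## 3 Complexity of early alignment

Equation (2) is a subgradient ascent on the convex function $\sum_p|\langle w,p\rangle|$. It can nevertheless run any exponential-time computation, from nearly every initial direction.

**Theorem 2.** *Let $\mathsf A\in\mathrm{EXPTIME}$. Given a word $\omega$ and an integer $\ell\ge1$, one can compute in time $\mathrm{poly}(|\omega|,\ell)$ a finite family $\mathcal P\subset\mathbb Q^d$, an element $p_0=(0,P,\dots)\in\mathcal P$ with $P>0$, and nonzero orthogonal vectors $D,E\in\mathbb Q^d$ of rational norms, such that:*

1. *Each $p\in\mathcal P$ is orthogonal to exactly one of $D$ and $E$, and*
$$\sum_p\operatorname{sign}(\langle p,D\rangle)\,p=D,\qquad\sum_p\operatorname{sign}(\langle p,E\rangle)\,p=E.$$
2. *Let $\mathcal C$ be the activation cone of $D+E$ if $\omega\in\mathsf A$, and of $D-E$ otherwise. Call $w$ regular if $\langle w,p_0\rangle\neq0$ and its first coordinate is at least $2^{-\ell}\|w\|/d$ in absolute value. Every solution of (2) started at a regular $w$ eventually stays in $\operatorname{sign}(\langle w,p_0\rangle)\,\mathcal C$.*

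The proof is in Appendix A.

**Arithmetic by crossing hyperplanes.** Split a vector $q$ into two data vectors $\frac13q+g$ and $\frac23q-g$, with $g\perp q$. When they have the same sign, their components along $g$ cancel. Between the crossing of the first hyperplane and that of the second, the neuron moves along $g$ for a time proportional to $|\langle w,g\rangle|$. The passage thus multiplies $\langle w,g\rangle$ by an exact factor, which may depend on its sign.

Such operations generate ReLU circuits. Other data vectors form a clock that repeats a circuit exponentially many times. The memory is held in exponentially many digits of a few coordinates, which takes the simulation from polynomial space to exponential time.

## 4 Intractability of the implicit bias

We now choose labels so that the answer computed during early alignment determines the trained network.

**Theorem 3.** *Let $\mathsf A\in\mathrm{EXPTIME}$. Given $\omega$ and $\ell\geq1$, one can compute in time $\mathrm{poly}(|\omega|,\ell)$ a rational dataset and rational unit vectors $v_+,v_-,x^\star$ such that:*

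1. *Both predictors $h_\pm(x)=|\langle v_\pm,x\rangle|$ interpolate the data, while $h_+(x^\star)=24/25$ and $h_-(x^\star)=0$.*
2. *For every width $m$, with probability at least $1-2(3/4)^m-m2^{-\ell}$ over the random initialization, gradient flow selects $h_+$ if $\omega\in\mathsf A$, and $h_-$ otherwise.*

A constant regularizer is minimized by every interpolator, so a meaningful description must exclude some of them. We only ask it to exclude those that are far from the selected one.

**Definition 2.** A function $R(\mathcal D,\theta)$ *describes the implicit bias* if, whenever gradient flow selects parameters $\theta^\star$ on $\mathcal D$, we have $R(\mathcal D,\theta^\star)<R(\mathcal D,\theta)$ for every interpolator $\theta$ with $\|h_\theta-h_{\theta^\star}\|\ge0.9\|h_{\theta^\star}\|>0$.

Two neurons and a fixed initialization already rule out a simple $R$.

**Theorem 4.** *Take $m=2$, $\tilde a_1=\tilde a_2=1$ and $\tilde w_1=-\tilde w_2=(\frac35,\frac45,0,\dots,0)$. Suppose that $R$ describes the implicit bias, and consider the problem of deciding whether $R(\mathcal D,\theta)<R(\mathcal D,\theta')$.*

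1. *On rational inputs, this problem is EXPTIME-hard. For a universal $c>0$, no algorithm solves it in time $O(2^{s^c})$ on inputs of $s$ bits.*
2. *On real inputs, for infinitely many $n$ and some $d=O(n)$, every algebraic computation tree solving it has depth $2^{\Omega(n)}$.*

An algebraic computation tree may use arithmetic operations, square roots, sign tests and arbitrary real constants. It may be chosen separately for each $n$ and $d$. Theorems 3 and 4 are proved in Appendices B and C.

### 4.1 Sketch of proof of Theorem 3

We take $v_\pm=\frac35\hat D\pm\frac45\hat E$. Each input is orthogonal to $D$ or to $E$, so both vectors give the same labels. We scale the inputs so that the early dynamics is (2), which also makes $D$ and $E$ eigenvectors of the input covariance.

By Theorem 2, the positive neurons gather in two opposite activation cones. Each group then solves its own linear regression problem. As $\lambda\to0$, it behaves as a single neuron in an open quadrant of the plane spanned by $D$ and $E$. That quadrant lies inside the cone, so no further activation changes occur. A local Łojasiewicz inequality gives convergence.

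This division into phases and the decoupling on two opposite cones are due to Boursier and Flammarion (2025b). The invariant plane replaces their distributional assumptions.

### 4.2 Discussion

**Complexity measures.** The two candidates have the same norm and the same number of neurons, and finding an interpolator is trivial on our instances. The difficulty lies entirely in the selection. In particular, the algorithm of Town et al. (2026) has no polynomial-time extension to general data.

**Computing with dynamical systems.** Symmetric Hopfield networks (Šíma and Orponen, 2003) and the $k$-means method (Roughgarden and Wang, 2016) simulate polynomial-space computations. Our clock is related to the counter of Šíma and Orponen, and it doubles a run by resetting it, as Arthur and Vassilvitskii (2006) do for $k$-means. Storing a tape in real digits is classical (Siegelmann and Sontag, 1995), including for piecewise constant vector fields (Asarin et al., 1995). Those fields can be chosen freely, whereas (2) must be the gradient of a sum of absolute values.

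**Limitations.** Our datasets are worst-case, their inputs have very different scales, and the construction uses exact cancellations. The initialization must be small enough for exponentially many activation changes to occur before the weights grow. We make no claim about a fixed $\lambda$, a positive step size, random data, or initializations with $|\tilde a_j|<\|\tilde w_j\|$. Partial descriptions that do not identify the predictor, such as norm bounds, remain possible.

## 5 Conclusion

On general data, the interpolator selected by a two-layer ReLU network with vanishing initialization cannot be identified efficiently, even among two given candidates. Any efficient description must therefore restrict the data. Whether one exists for randomly perturbed datasets is a natural next question.

# Appendix

## A Proof of Theorem 2

We use the following fact twice. A positive rational $a/b=ab/b^2$ can be written in polynomial time as a sum of squares of positive rationals. Indeed, each power of two in the binary expansion of $ab$ is a square or a sum of two equal squares.

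### A.1 Programs of stretches

Consider *registers* $\xi\in\mathbb R^{r+1}$, with basis $e_0,\dots,e_r$. Let $g=\pm e_i$, or $g=e_i\pm e_j$ with $i\ne j$. The *stretch* along $g$ with factors $(\alpha,\beta)$ fixes $g^\perp$. It multiplies the component along $g$ by $\alpha$ if $\langle g,\xi\rangle\ge0$, and by $\beta$ otherwise. We allow two kinds:

- *linear* stretches, with rational $\alpha=\beta>1$;
- *bent* stretches, with $g=\pm e_i$ and $(\alpha,\beta)=(35/8,4)$.

A *program* is an expression built from stretches by concatenation and *doubling*. Doubling runs a subexpression twice, and adds only one symbol to the expression.

**Lemma 1.** *Let $\mathsf A\in\mathrm{EXPTIME}$. From $\omega$, one can compute in polynomial time a program $\Pi$ such that, whenever $\xi_0=\|\xi\|_\infty>0$, we have $\Pi(\xi)_1\ge3\xi_0$ if $\omega\in\mathsf A$, and $\Pi(\xi)_1\le-3\xi_0$ otherwise.*

*Proof.* Say that a program *realizes* a map $\Phi$ if it equals $\gamma\Phi$ for a constant $\gamma\ge1$. All our maps are positively homogeneous, so realizations compose. We realize three types of maps, for rational $c$.

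*Scaling along $g$ by $c>0$.* For $c<1$, complete $g$ into an orthogonal basis of allowed directions, and stretch all the other directions by $1/c$.

*Shears $\xi_i\leftarrow\xi_i+c\xi_j$, with $i\neq j$.* Scale by $3$ along $e_i+e_j$, then by $2/3$ along $e_j$, then by $2$ along $e_i-e_j$. In the plane $(e_i,e_j)$, the product is
$$\begin{pmatrix}8/3&5/6\\0&3/2\end{pmatrix}.$$
Positive diagonal scalings on both sides give every $c>0$. Exchanging $e_i+e_j$ and $e_i-e_j$ gives $c<0$.

*ReLU shears $\xi_i\leftarrow\xi_i+c\,\sigma(\xi_j)$.* The bent stretch along $e_j$ maps $\xi_j$ to $4\xi_j+\frac38\sigma(\xi_j)$. It is undone by the bent stretch along $-e_j$ followed by a scaling. Apply it, shear by $8c/3$, undo it, and shear by $-32c/3$.

We now use the encoding of Siegelmann and Sontag (1995). A fixed machine with two binary stacks decides $\omega\in\mathsf A$ within $2^N$ steps, with $N=\mathrm{poly}(|\omega|)$, and then keeps its final state. Encode its state by an indicator vector, and a stack $b_1b_2\dots b_k$ by $x=\sum_i(2b_i+1)4^{-i}$.

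With $\mathrm{sat}(z)=\sigma(z)-\sigma(z-1)$, the number $\mathrm{sat}(4x)$ indicates a nonempty stack, and $\mathrm{sat}(4x-2)$ is its top bit. Pushing or popping a given bit is affine, with a result $z\le4$. A Boolean $B$ selects the valid result through $\sigma(z-4+4B)$. One step is thus computed exactly by a fixed rational ReLU circuit.

Normalize $\xi_0=1$. The circuit is then a fixed sequence of shears, ReLU shears and *erasures* $\xi_i\leftarrow0$, on a fixed number of registers, leaving $\xi_0$ unchanged. Erase $\xi_1,\dots,\xi_r$, load the input by shears, and run the circuit $2^N$ times using $N$ doublings. Finally set $\xi_1=\pm4$ according to the state. This takes $T=O(2^N)$ operations, each $C$-Lipschitz for a constant $C\geq2$.

Replace each erasure by a scaling by $1/2$ doubled $N'$ times, which multiplies the register by $2^{-2^{N'}}$. All values are at most $C^T$, so the final error is at most $TC^{2T}2^{-2^{N'}}$. This is at most $1$ for some $N'=N+O(1)$. ∎

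### A.2 A controller for the program

A *controller* is a symmetric matrix $K$ and a bias $b$, indexed by a finite set $V$ of *spins*. Its *field* at $u\in[-1,1]^V$ is $f(u)=Ku+b$. A *state* is a vector $s\in\{\pm1\}^V$. It is *stable* if $s_kf_k(s)>0$ for all $k$.

Some spins are called *split*. They are two output spins $o_1,o_2$, and one spin $c$ for each stretch written in $\Pi$, whose direction we denote by $g_c$.

The controller *moves* from $s$ to $t\neq s$ if $t_kf_k(u)>0$ for every $k$ and every test point $u$. There are two kinds of moves.

- In a *plain move*, no split spin changes. The test points are the states $u\ne t$ with $u_k\in\{s_k,t_k\}$ for all $k$.
- In an *active move*, only one spin changes, and it is a stretch spin $c$. The test points are $s$ and the two points obtained by replacing $s_c$ with $\pm1/3$. At these points, we also require all other split spins to have field at most $-15$. The *speed* of the move is $|f_c(s)|$.

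We attach three positive rationals $\kappa_c,\varphi_c,\varphi_c'$ to each stretch. For a bent stretch they are $9,3,6$. For a linear stretch with factor $\alpha$, they are given by

$$\kappa_c=\tfrac92\|g_c\|^2,\qquad1+\frac{9\|g_c\|^2}{\varphi_c}=\frac{1+\alpha}2,\qquad1+\frac{9\|g_c\|^2}{\varphi'_c}=\frac{2\alpha}{1+\alpha}.\tag{3}$$

A *pulse* of $c$ is a pair of successive active moves, which raise $c$ at speed $\varphi_c$ and lower it at speed $\varphi_c'$. Plain moves may occur in between.

**Lemma 2.** *From $\Pi$, one can compute in polynomial time a rational controller with $K\succ0$ and $K_{cc}=\kappa_c$, and a state $t$ whose split spins equal $-1$, such that:*

1. *A sequence of moves leads from $-\mathbf1$ to $t$. Its active moves are the pulses of the stretches of $\Pi$, in their order of execution.*
2. *If $u\in[-1,1]^V$ agrees with $t$ outside $\{o_1,o_2\}$, then $t_kf_k(u)\ge15$ for $k\notin\{o_1,o_2\}$, and*
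$$f_{o_1}(u)=u_{o_1}-2u_{o_2},\qquad f_{o_2}(u)=-2u_{o_1}+5u_{o_2}.$$

*Proof.* To *pin* spin $k$ to a value $t_k$ means to give it the bias $t_k(15+\sum_l|K_{kl}|)$. Then $t_kf_k\ge15$ on the whole cube. A *run* is a sequence of moves from $-\mathbf1$ to a stable state.

Start with the split spins only, all pinned to $-1$. Let $K$ be block diagonal, with entries $\kappa_c$ and output block $\left(\begin{smallmatrix}1&-2\\-2&5\end{smallmatrix}\right)$. The run is empty. We extend it using a single operation.

**Switching the bias.** Suppose the current run ends at $t$, and let $b'$ be a new bias. Put
$$\delta_k=\tfrac12(b'_k-b_k)-2t_k,\qquad J=1+\sum_k|\delta_k|.$$
Add two spins $X,Y$, and define the new fields by

$$\begin{aligned}
f_k&=(Ku+b)_k+2t_k(1+u_X)+\delta_k(1+u_Y)\qquad(k\in V),\\
f_X&=1-2\sum_{k\in V}(1-t_ku_k)+J(1+u_Y)+\Lambda(1+u_X),\\
f_Y&=\sum_{k\in V}\delta_ku_k+Ju_X+\Lambda(1+u_Y),
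\end{aligned}$$

where $\Lambda\ge2|V|+8$ is chosen below. The new matrix is symmetric.

For $u_X=u_Y=-1$, the old fields are unchanged, $f_Y<0$, and $f_X=1-2\|u-t\|_1$, with the norm taken over $V$. We claim that $\|u-t\|_1\ge2/3$ at every old test point. This is clear for points with a coordinate $\pm1/3$. The other test points are states that are not stable, so they differ from $t$. Hence $f_X<0$ at these points, and all old moves remain moves.

From $t$, raising $X$ is a plain move, and so is raising $Y$ afterwards. Once $u_X=u_Y=1$, we have $f_X,f_Y\ge15$ whatever the old spins do. The old spins then have field $Ku+b'$.

**Executing the program.** We process $\Pi$ recursively from left to right. All split spins equal $-1$ between instructions.

To raise or lower $c$, switch to a bias that pins all other spins to their current values and gives $c$ the required speed. This appends an active move. Its endpoint is stable since $K_{cc}>0$. Two such switches execute a stretch.

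To execute a doubled subexpression, first execute it once. Let $(K,b)$ be the resulting controller and $t$ its final state. Let $t^0$ be the state of its run at which the subexpression began. Thus $t^0$ is the earlier final state, with all spins added since then equal to $-1$.

Switch to the bias pinning every spin to $t^0$. This appends a plain move from $t$ to $t^0$. Then switch to the bias that equals $b_k-K_{kX}-K_{kY}$ on the old spins and is unchanged on the two spins $X,Y$ just added. The old spins again have field $Ku+b$, and the four new spins have positive fields. All moves from $t^0$ to $t$ are therefore replayed, at the same speeds.

A last switch pins the non-output spins to their current values, and gives $o_i$ the bias $-\sum_{k\ne o_1,o_2}K_{o_ik}t_k$. This proves both items.

**Size and positive definiteness.** The final number $\nu$ of spins is known in advance and is linear in the length of $\Pi$. All diagonal entries are at least $1$. We maintain an integer $\Gamma\geq15$, at least as large as every speed, such that
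$$|b_k|+\sum_l|K_{kl}|\le\Gamma K_{kk}\quad\text{for all }k.$$
Every bias used above satisfies $|b'_k|\le2\Gamma K_{kk}$. Hence $|\delta_k|\le2\Gamma K_{kk}$ and $J\le3\Gamma\operatorname{tr}K$.

Choose $\Lambda=(20\nu\Gamma)^2\operatorname{tr}K$. The invariant then holds with $6\Gamma$ after the switch, and each new off-diagonal entry satisfies
$$|K_{kl}|\le\frac{\sqrt{K_{kk}K_{ll}}}{10\nu}.$$
A switch adds $O(1)$ to $\log\Gamma$, adds $O(\log(\nu\Gamma))$ to $\log\operatorname{tr}K$, and at most doubles the common denominator of the entries and speeds. All numbers thus have polynomial length.

Finally, normalize $K$ to unit diagonal. The initial block has smallest eigenvalue $1-2/\sqrt5>1/10$. The added off-diagonal entries form a matrix of operator norm at most $1/10$. Hence $K\succ0$. ∎

### A.3 From the controller to a flow

An $LDL^\top$ factorization, with each pivot written as a sum of squares, gives rational vectors $(q_k)_{k\in V}$ with Gram matrix $K$. They are linearly independent, so their span contains a rational $q_0$ with $\langle q_0,q_k\rangle=b_k$ for all $k$.

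Let $Z$ be the orthogonal sum of their ambient space, the register space, and one more direction $e_*$. We write $\xi$ and $z_*$ for the last two components of $z\in Z$. The family $\mathcal Q$ consists of:

- $q_k$, for each spin that is not split;
- $\frac13q_c+g_c$ and $\frac23q_c-g_c$, for each stretch spin;
- four output vectors $\frac12q_{o_1}\pm(2e_*+e_1)$ and $\frac12q_{o_2}\pm(2e_*-e_1)$.

We study the flow

$$z'\in q_0+\sum_{p\in\mathcal Q}\operatorname{Sign}(\langle z,p\rangle)\,p.\tag{4}$$

For a sign pattern $s$, the *rate* of $p$ is $\langle p,\,q_0+\sum_{p'}s_{p'}p'\rangle$.

**Lemma 3.** *Let $s\ne t$ be sign patterns. Suppose that the rate of every $p$ has sign $t_p$ at every pattern $u\neq t$ between $s$ and $t$. Then a solution of (4) with pattern $s$ later has pattern $t$. Meanwhile, $\langle z,p\rangle$ vanishes exactly once if $s_p\ne t_p$, and never otherwise.*

*Proof.* Let $B=\{p:s_p\ne t_p\}$. Flipping $p$ to $t_p$ adds $2t_p\|p\|^2$ to its own rate, so for $p\in B$ the hypothesis also holds at $u=t$. While the signs outside $B$ persist, the velocity is a convex combination of those at patterns between $s$ and $t$. Each $t_p\langle z,p\rangle$ with $p\in B$ therefore increases at a rate bounded away from zero.

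Until the last of these crosses zero, the pattern is almost always some $u\neq t$. Thus $t_p\langle z,p\rangle$ also increases for $p\notin B$. By continuity, it is still positive shortly after the last crossing. ∎

Call $z$ a *valid start* if $\langle z,p\rangle<0$ for all $p\in\mathcal Q$, $\xi_0=\|\xi\|_\infty>0$, and $|z_*|\le\xi_0$.

**Lemma 4.** *From a valid start, every solution of (4) eventually has a constant pattern. The non-output vectors have the signs given by the state $t$ of Lemma 2. The output vectors have signs $(+,-,+,-)$ if $\omega\in\mathsf A$, and $(-,+,-,+)$ otherwise.*

*Proof.* **Plain moves.** When the two halves of each split spin agree, their components outside the span of the $q_k$ cancel. Each rate is a positive multiple of the corresponding field. By Lemma 3, the flow performs each plain move and leaves $\xi$ and $z_*$ unchanged.

**Active moves.** Consider raising $c$ at speed $\varphi$. Write $g=g_c$ and $\Delta=\frac29\kappa_c-\|g\|^2$. Then $\Delta=0$ for a linear stretch and $\Delta=1$ for a bent one. The two halves behave as follows.

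| Signs | $u_c$ | $\xi'$ | Rate of first half | Rate of second half |
|---|---|---|---|---|
| $(-,-)$ | $-1$ | $0$ | $\varphi/3$ | $2\varphi/3$ |
| $(+,-)$ | $-1/3$ | $2g$ | positive | $\frac23(\varphi+3\Delta)$ |
| $(-,+)$ | $1/3$ | $-2g$ | $\frac13(\varphi+6\Delta)$ | positive |

Vectors that are not split have rates $f_k(u)$. Halves of the other split spins have rates at most $-15/3+4<0$. Lemma 3 thus applies.

Let $x=\langle g,\xi\rangle$ before the move.

- If $x>0$, the first half crosses first, when $\langle z,q_c\rangle=-3x$. The second half then has inner product $-3x$ with $z$, and crosses after a time $9x/(2(\varphi+3\Delta))$.
- If $x<0$, the second half crosses first. The first then has inner product $3x/2$ with $z$, and crosses after a time $9|x|/(2(\varphi+6\Delta))$.
- If $x=0$, they cross together and $\xi$ is unchanged.

The move is therefore a stretch along $g$ with factors
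$$\left(1+\frac{9\|g\|^2}{\varphi+3\Delta},\ \ 1+\frac{9\|g\|^2}{\varphi+6\Delta}\right).$$
Lowering $c$ is the same computation with all signs reversed. It gives these factors in the opposite order, with $\varphi'$ in place of $\varphi$. A pulse thus has factors $(\alpha,\alpha)$ in the linear case, by (3), and $(\frac52\cdot\frac74,\ 2\cdot2)=(\frac{35}8,4)$ in the bent case.

**Output.** When the flow reaches $t$, the registers hold $\Pi(\xi)$ and $z_*$ has not changed. By Lemma 1, $\langle z,2e_*+e_1\rangle$ is then positive if $\omega\in\mathsf A$ and negative otherwise. Suppose it is positive. Item 2 of Lemma 2 gives the following rates for the output vectors.

| Signs | Rates |
|---|---|
| $(-,-,-,-)$ | $(\frac12,\frac12,-\frac32,-\frac32)$ |
| $(+,-,-,-)$ | $(11,-9,\frac72,-\frac{17}2)$ |
| $(+,-,+,-)$ | $(16,-16,16,-16)$ |

In all three rows, the rates of the non-output vectors agree with their signs, because their fields have margin $15$ and $\|\xi'\|\le2$.

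In the first row, the first inner product is larger than the second, so it reaches zero alone. Its rate is positive on both sides, so it crosses. Lemma 3 then leads from the second row to the third, which persists. The negative case follows by exchanging the two vectors of each pair. ∎

### A.4 Random initial directions

Choose a rational $z^\circ\in Z$ with $\langle z^\circ,q_k\rangle=-4$ for all $k\in V$, registers $e_0$, and $z^\circ_*=0$. Then $\langle z^\circ,p\rangle\le-1/3$ for all $p\in\mathcal Q$. Take a rational $0<\varepsilon\le1/2$ with $\varepsilon\|p\|<1/3$ on $\mathcal Q$. Every positive multiple of a point within $\varepsilon$ of $z^\circ$ is a valid start.

Take a rational $Q\ge1+\|q_0\|+\sum_{\mathcal Q}\|p\|$ and put $\zeta=(2Q/\varepsilon)z^\circ$, so that $\|\zeta\|\ge4Q$. Let $\mathbb R^d=\mathbb R^3\oplus Z$, with first basis vectors $\mathbf i,\mathbf j,\mathbf k$. Set
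$$M=2^{\ell+1}d\|\zeta\|^2,\qquad B=2M^2+\|\zeta\|^2.$$
The family $\mathcal P$ consists of $\mathcal Q$ and
$$p_0=P\,\mathbf j+B\,\mathbf k+q_0+\zeta,\qquad p_\pm=\pm M\,\mathbf i+\mathbf k-\zeta/2,$$
where $P>\sum_{p\ne p_0}\|p\|$.

Consider a solution of (2) from a regular point. By homogeneity and oddness, we may assume $\|w(0)\|=1$ and $\langle w(0),p_0\rangle>0$. The choice of $P$ makes $\langle w,p_0\rangle$ increase forever. Up to exchanging $p_+$ and $p_-$, regularity gives
$$\langle w(0),p_+\rangle>0,\qquad\langle w(0),p_-\rangle\le-\|\zeta\|^2.$$

Let $z$ be the $Z$-component of $w$. Let $\psi$ denote $q_0$ plus the contribution of $\mathcal Q$ to the velocity, so that $\|\psi\|\le Q$.

- When $(p_+,p_-)$ have signs $(+,-)$, we have $z'=\zeta+\psi$. The rate of $p_-$ is $\frac12\|\zeta\|^2-\frac12\langle\zeta,\psi\rangle$, which lies in $[\frac14\|\zeta\|^2,\|\zeta\|^2]$. The rate of $p_+$ is larger.
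- When they have signs $(+,+)$, we have $z'=\psi$, which is (4). Both rates equal $B+2-\frac12\langle\zeta,\psi\rangle\geq2$.

So $p_-$ changes sign exactly once, at a time $\tau\ge1$, and $p_+$ never does. Since $\|z(\tau)/\tau-\zeta\|\le1+Q\le2Q$, the point $z(\tau)$ is a valid start. Lemma 4 applies from then on.

It remains to define
$$D=P\,\mathbf j+(B+2)\,\mathbf k+q_0+\sum_{k\ne o_1,o_2}t_kq_k,\qquad E=8e_*.$$
The vector $D$ is the sum of the non-output vectors with their final signs. These vectors are orthogonal to $E$. Their inner products with $D$ have those same signs, by Lemma 2 and the rates above.

The output vectors are orthogonal to $D$, by item 2 of Lemma 2 with $u_{o_1}=u_{o_2}=0$. Their inner products with $E$ have signs $(+,-,+,-)$, and their sum with these signs is $E$. This proves item 1 of Theorem 2, and Lemma 4 gives item 2.

Finally, $\|D\|^2=P^2+S$ with $S$ independent of $P$. Choosing $P=(T-S/T)/2$ for a large integer $T$ makes $\|D\|=(T+S/T)/2$ rational. All constants can be taken of polynomial length. ∎

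## B Proof of Theorem 3

### B.1 Dataset and first properties

Take $\mathcal P,D,E$ from Theorem 2, and put
$$v_\pm=\tfrac35\hat D\pm\tfrac45\hat E,\qquad x^\star=\tfrac45\hat D+\tfrac35\hat E,\qquad\pi_p=|\langle v_+,p\rangle|=|\langle v_-,p\rangle|>0.$$
Write $1/\pi_p=\sum_ic_{p,i}^2$ with positive rationals $c_{p,i}$. The dataset consists of the points $(\pm c_{p,i}\,p,\ c_{p,i}\pi_p)$. Item 1 of Theorem 3 is immediate.

Up to a constant change of time, the loss is
$$L(\theta)=\frac12\sum_{p}\sum_\pm\frac{(h_\theta(\pm p)-\pi_p)^2}{\pi_p}.$$
With $r_{\pm p}=1-h_\theta(\pm p)/\pi_p$, every solution satisfies, almost everywhere,

$$\dot w_j=a_jg_j,\qquad\dot a_j=\langle w_j,g_j\rangle,\qquad g_j\in\sum_p\sum_\pm r_{\pm p}\,\partial\sigma(\langle w_j,\pm p\rangle)\,(\pm p).\tag{5}$$

Hence $a_j^2-\|w_j\|^2$ is constant, and $\|w_j\|\le|a_j|$.

We use two standard facts about locally Lipschitz semialgebraic functions such as $L$.

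- Along every solution, $\frac{d}{dt}L=-\|\dot\theta\|^2$ almost everywhere (Davis et al., 2020).
- Around any zero of $L$, there are a ball and constants $c>0$ and $\mu\in(0,1)$ such that every Clarke subgradient in that ball has norm at least $cL^\mu$ (Bolte et al., 2007).

By the first fact, the residuals are bounded uniformly in time and in $\lambda\le1$. So $|\dot a_j|\le C|a_j|$, and each $a_j$ keeps its sign.

Replacing $E$ by $-E$ if $\omega\notin\mathsf A$, we assume that $\mathcal C$ is the cone of $D+E$, and write $v=\frac35\hat D+\frac45\hat E$. Let $I_\pm$ be the set of neurons with $\tilde a_j>0$ and $\pm\langle\tilde w_j,p_0\rangle>0$. Let $\Theta$ be the compact set of parameters with
$$a_j\ge0\ \text{ and }\ w_j=\pm a_jv\quad(j\in I_\pm),\qquad\sum_{I_+}a_j^2=\sum_{I_-}a_j^2=1,$$
whose other neurons are zero. Every element of $\Theta$ computes $|\langle v,\cdot\rangle|$.

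**Proposition 1.** *Suppose that every $\tilde w_j$ is regular and that $I_+,I_-$ are nonempty. For small $\lambda$, every solution converges to a zero of $L$. The distance from this limit to $\Theta$ tends to $0$ with $\lambda$, uniformly over solutions.*

A coordinate of a uniform unit vector lies in $[-\delta,\delta]$ with probability at most $\delta\sqrt d$. Each neuron is therefore regular with probability at least $1-2^{-\ell}$. Each of $I_\pm$ is empty with probability $(3/4)^m$. Proposition 1 thus implies Theorem 3.

To prove it, take any sequence $\lambda\to0$ and any corresponding solutions. It suffices to establish the conclusion along a subsequence. Constants below do not depend on $\lambda$.

### B.2 Phase 1: early alignment

On bounded time intervals, the curves $\theta/\lambda$ are uniformly Lipschitz and $r_{\pm p}=1+O(\lambda^2)$. A subsequence converges locally uniformly. Differential inclusions with an upper semicontinuous, compact and convex right-hand side are closed under such limits (Aubin and Cellina, 1984). The limit therefore solves (5) with $r_{\pm p}=1$.

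In the limit, $\dot a_j=\sum_p|\langle w_j,p\rangle|\ge0$. For a positive neuron, the time $\tau=\int a_j\,dt$ tends to infinity and turns (5) into (2). By Theorem 2, there is a time $t_1$ at which $w_j\in\pm\mathcal C$ for all $j\in I_\pm$. Since $\mathcal C$ is open, this also holds for the true flow when $\lambda$ is small. At that time, every $|a_j|$ is of order $\lambda$.

### B.3 Phase 2: slow growth

Orient each $p$ so that $\langle v,p\rangle>0$, which does not change the dataset. Let $H=\sum_ppp^\top/\pi_p\succeq0$. Item 1 of Theorem 2 gives
$$H\hat D=\tfrac53D,\qquad H\hat E=\tfrac54E,\qquad u:=Hv=\sum_pp=D+E\in\mathcal C.$$
It also shows that $\mathcal C$ meets the plane of $D$ and $E$ exactly in the open positive quadrant.

For $j\in I_-$, we now write $w_j$ in place of $-w_j$. Let $A$ and $A_0$ be the sums of $a_j^2$ over the positive and the negative neurons. While all positive neurons lie in $\mathcal C$, the two groups are active on disjoint sets of points. For $j$ in a group $I\in\{I_+,I_-\}$,

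$$g_j=g_I=H(v-\beta_I)+O(A_0),\qquad\beta_I=\sum_{i\in I}a_iw_i.\tag{6}$$

Fix a small $\eta\in(0,1)$, and let $t_2$ be the first time after $t_1$ at which $A=\eta$. On $[t_1,t_2]$, all $r_{\pm p}$ are positive, so every $a_j$ is nondecreasing. Hence $A_0=O(\lambda^2)=O(A)$ and $g_I=u+O(A)$.

Let $\mathcal K$ be the closed convex cone generated by a small closed ball around $u$ inside $\mathcal C$. For small $\eta$, we have $g_I\in\mathcal K$. Thus $w_j(t)\in w_j(t_1)+\mathcal K\subset\mathcal C$, and (6) holds throughout the phase.

We need three estimates.

**Norms.** Put $\chi_j=a_j+\langle w_j,\hat u\rangle$. Since $\langle w_j,u\rangle=\sum_p\langle w_j,p\rangle>0$, we have $a_j\le\chi_j\le2a_j$. Moreover,
$$\dot\chi_j/\chi_j=\|u\|+O(A)\ge\|u\|/2.$$
So $t_2$ is finite, and the integrals of $A$ and $\sqrt A$ over $[t_1,t_2]$ are $O(1)$. The ratios $\chi_i/\chi_j$ then stay bounded. Every positive $a_j(t_2)$ is therefore bounded away from zero.

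**Directions.** For $i,j$ in the same group, $a_ia_j-\langle w_i,w_j\rangle$ has zero derivative. It remains $O(\lambda^2)$.

**Distance to the plane.** Let $\perp$ denote the projection orthogonal to $D$ and $E$, which commutes with $H$. Put $W^2=\sum_{j\in I}\|w_j^\perp\|^2$. Then
$$\tfrac12\tfrac{d}{dt}W^2=\langle\beta_I^\perp,g_I\rangle\le-\langle\beta_I^\perp,H\beta_I^\perp\rangle+C\lambda^2\sqrt A\,W\le C\lambda^2\sqrt A\,W,$$
so $W(t_2)=O(\lambda)$.

Pass to a subsequence along which $\theta(t_2)\to\theta^\circ$. At $\theta^\circ$, the negative neurons vanish and the positive ones do not. Within a group, all $w_j/a_j$ equal the same unit vector. This vector lies both in the plane and in $\mathcal K$, hence in the open positive quadrant.

### B.4 Phase 3: fast growth

Consider the smooth system given by (6) without its error term, started at $\theta^\circ$. In each group, its solution is $(a_j,w_j)=c_j(a,w)$, where the $c_j>0$ are constants with $\sum_jc_j^2=1$. Here $w=\alpha\hat D+\gamma\hat E$, $a=\|w\|$, and
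$$\dot\alpha=\|D\|\,a\left(1-\tfrac53a\alpha\right),\qquad\dot\gamma=\|E\|\,a\left(1-\tfrac54a\gamma\right).$$
Since $a\ge\max(\alpha,\gamma)$, both coordinates stay below $1$. Then $a\le2$, and each coordinate increases whenever it is below $3/10$. The solution thus stays in a compact subset of the open quadrant.

The energy $\mathcal E=\frac12\langle aw-v,H(aw-v)\rangle$ satisfies
$$\dot{\mathcal E}\le-a^2\|H(aw-v)\|^2\le-c\,\mathcal E.$$
So $aw\to v$, and this reference solution converges to some $\theta^\star\in\Theta$.

Fix $T$. Along the true flow, $A_0\le C\lambda^2e^{CT}$ on $[t_2,t_2+T]$. The positive neurons of the reference solution stay at a positive distance from the boundary of $\mathcal C$. Grönwall's inequality, applied up to the first exit from $\mathcal C$, shows that no exit occurs for small $\lambda$. It also shows that the true flow converges uniformly to the reference solution on this interval. Every neighborhood of $\theta^\star$ is therefore reached for all small $\lambda$ in the subsequence.

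### B.5 Phase 4: final convergence

In a ball around $\theta^\star$, the two facts of Section B.1 give
$$-\tfrac{d}{dt}L^{1-\mu}\ge c(1-\mu)\|\dot\theta\|$$
while $L>0$. If $L$ reaches zero, the solution stops. The remaining length of a solution inside the ball is thus at most $L^{1-\mu}/(c(1-\mu))$.

A solution that comes close enough to $\theta^\star$ consequently never leaves the ball, and converges to a point as close to $\theta^\star$ as desired. Its limiting loss is zero, since its speed would otherwise be bounded away from zero. This proves Proposition 1. ∎

## C Proof of Theorem 4

Take $\ell=1$. The stated initialization is regular, with $I_+=\{1\}$ and $I_-=\{2\}$, so $\Theta$ is a single point. Put $\theta_\pm=((1,v_\pm),(1,-v_\pm))$. By Proposition 1, gradient flow selects $\theta_+$ if $\omega\in\mathsf A$, and $\theta_-$ otherwise. Both interpolate, $\|h_\pm\|=1$, and $\|h_+-h_-\|\ge24/25$. Therefore

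$$\omega\in\mathsf A\iff R(\mathcal D,\theta_+)<R(\mathcal D,\theta_-).\tag{7}$$

**Item 1.** Equation (7) is a polynomial-time reduction from any language in EXPTIME. By the time hierarchy theorem, one such language is not decidable in time $O(2^k)$ on words of length $k$. Its instances have $s\le k^C$ bits for large $k$. An algorithm running in time $O(2^{s^c})$ with $c=1/(2C)$ would contradict this.

**Item 2.** We use the oscillations of the iterated tent map, as in Telgarsky (2016). Let $\tau\in[0,1]$ be real. In Lemma 1, replace the machine by the following computation. After the initial erasures, load $\tau$ by setting a register to $1$, stretching it by $2+\tau$, and subtracting $2$. Apply $x\mapsto2x-4\sigma(x-\frac12)$ a total of $2^N$ times, and output $8x-4$.

For $\tau=i\,2^{-2^N}$, the exact output is $4$ if the integer $i$ is odd and $-4$ if it is even. The error bound of Lemma 1 holds uniformly in $\tau$.

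This program has $O(1)$ stretches and $\Theta(N)$ doublings. Rationality was used only to bound bit lengths, so Appendices A and B apply to it. Using square roots in place of sums of squares gives $n=\Theta(N)$ and $d=O(N)$. The dataset and $\theta_\pm$ are then computed from $\tau$ with $\mathrm{poly}(N)$ algebraic operations and sign tests.

Compose this computation with a tree comparing the values of $R$, and reject every $\tau\notin[0,1]$. As in (7), the resulting tree accepts the odd grid points and rejects the even ones. Its accepted set has at least $2^{2^N-1}$ connected components.

A subset of $\mathbb R$ accepted by an algebraic computation tree of depth $T$ has at most $2^{O(T)}$ components (Ben-Or, 1983). The tree for $R$ thus has depth $\Omega(2^N)-\mathrm{poly}(N)=2^{\Omega(n)}$. ∎
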